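# One-sided Rényi change point statistics identify the error distribution if and only if they are not trimmed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi change point statistics are studied when the trimming parameter is fixed and the errors are independent and identically distributed. A null limit exists exactly when the errors have a finite mean, and we ask whether it determines their distribution. Without trimming it does: the one-sided limits at the two ends of the sample identify every error distribution with mean zero. If even one candidate change point is removed at each end, there are two different symmetric distributions with identical limits. The difference is arithmetic. The tail of the limit is governed by a Dirichlet series, which is the Riemann zeta function in the untrimmed case and has zeros with real part greater than one in every other case.

## 1. Introduction

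This paper concerns the statistics that Horváth, Miller and Rice (2020), following an idea of Rényi (1953), introduced to detect a change close to either end of a sample. These maximize the difference between the means before and after time $t$ over $t_T\le t\le T-t_T$. The asymptotic theory, including its development in Horváth et al. (2021) and Horváth and Rice (2024), assumes that $t_T\to\infty$. The null limit then depends on the errors only through their long run variance.

The recommended trimming is small, however, and equals 6 in the data example of Horváth et al. (2020). It is therefore natural to hold $t_T$ fixed. Those authors set aside the untrimmed statistic on the ground that it has no limit distribution. In fact it has one, although, as with the end-of-sample statistics of Andrews (2003), the limit depends on the error distribution. We ask how complete this dependence is. Can two different error distributions have the same asymptotic critical values at every level?

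For the one-sided statistics this is an inverse problem for $\sup_{n\ge r}S_n/n$, where $S_n$ is a random walk. The distribution of this variable can be read from Spitzer (1956). For $r=1$, McCabe and Shepp (1970) discuss its integrability, and Abramson and Pitman (2011) describe the concave majorant of which it is the first slope. The closest uniqueness theorem known to us was conjectured by Chaumont and Doney (2020) and proved by Kwaśnicki (2020). It states that a walk that can take positive steps is determined by the distributions of $\max(S_n,0)$ for all $n$. In our problem only one weighted sum over $n$ is available. Jacobsen et al. (2009) show that zeros of a Mellin transform can hide an oscillation in the tail of the input to a linear filter. We borrow this idea, but need equality of entire distributions under a nonlinear map, whereas their linear filter counterexamples concern asymptotic tails.

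We show that the distributions of $\sup_{n\ge1}S_n/n$ and $\inf_{n\ge1}S_n/n$ determine the step distribution whenever it has a finite mean. The supremum alone does not. For every $r\ge2$, the supremum and infimum over $n\ge r$ fail to determine it even among symmetric distributions. We have not found these results in the literature.

Section 2 gives the null limits, and Section 3 states the identification results. The proofs are in Appendices A and B.

## 2. Rényi statistics with fixed trimming, and their null asymptotics

Consider the model $X_t=\mu_t+e_t$, $1\le t\le T$, and the hypothesis $H_0:\mu_1=\dots=\mu_T$. Let
$$
Q_T(t)=\frac1t\sum_{s=1}^tX_s-\frac1{T-t}\sum_{s=t+1}^TX_s .
$$
For a fixed integer $r\ge1$, the Rényi statistic and its one-sided version are
$$
D_T=\max_{r\le t\le T-r}|Q_T(t)|,\qquad D_T^+=\max_{r\le t\le T-r}Q_T(t).
$$
The choice $r=1$ means no trimming. We have $D_T^+=\max(V_{T,1},V_{T,2})$, where
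$$
V_{T,1}=\max_{r\le t\le T/2}Q_T(t),\qquad V_{T,2}=\max_{T/2<t\le T-r}Q_T(t)
$$
are the statistics for an early and a late decrease in the mean.

**Assumption 2.1.** The errors $e_t$ are independent with common distribution $F$.

**Assumption 2.2.** $E|e_1|<\infty$ and $Ee_1=0$.

Let $\check F$ be the distribution of $-e_1$, let $S_n=e_1+\dots+e_n$, and put
$$
G_{r,F}(x)=P\Big\{\sup_{n\ge r}S_n/n\le x\Big\}.
$$
Under these assumptions $G_{r,F}$ is a distribution function on $[0,\infty)$, by the strong law of large numbers. The first result is elementary.

**Theorem 2.1.** *Suppose that $H_0$ and Assumption 2.1 hold, and let $T\to\infty$.*

*(i) Under Assumption 2.2, $(V_{T,1},V_{T,2})$ converges in distribution to a pair of independent variables with distribution functions $G_{r,F}$ and $G_{r,\check F}$. Thus $D_T^+$ has the limit distribution function $G_{r,F}G_{r,\check F}$. Also, $D_T$ converges in distribution to the maximum of two independent copies of $\sup_{n\ge r}|S_n|/n$.*

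*(ii) If $E|e_1|=\infty$, then $D_T\to\infty$ almost surely.*

We use the following theorem of Spitzer (1956); see also Feller (1971, Chapter XVIII). Under Assumptions 2.1 and 2.2, for $x>0$ the variable $W_x=\sup_{k\ge0}(S_k-kx)$ is compound Poisson with the finite Lévy measure
$$
\Pi_x(dw)=\sum_{n\ge1}\frac1nP\{S_n-nx\in dw\},\qquad w>0. \tag{2.1}
$$
From now on $W_x$ denotes a copy independent of $S_r$. Then, for $x>0$,
$$
G_{r,F}(x)=P\{S_r+W_x\le rx\},\qquad 
G_{1,F}(x)=\exp\Big(-\sum_{n\ge1}\frac1nP\{S_n>nx\}\Big). \tag{2.2}
$$

## 3. Identification of the error distribution

### 3.1. No trimming

**Theorem 3.1.** *If $F_1$ and $F_2$ satisfy Assumption 2.2, $G_{1,F_1}=G_{1,F_2}$ and $G_{1,\check F_1}=G_{1,\check F_2}$, then $F_1=F_2$. In particular, among symmetric distributions with a finite mean, the null limit of the untrimmed statistic $D_T^+$ determines the error distribution.*

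A table of asymptotic critical values computed for one symmetric error distribution is therefore wrong, at some level, for every other one.

**Remark 3.1.** If $Ee_1$ is finite but unknown, it is the left endpoint of the support of $\sup_nS_n/n$. Hence every distribution with a finite mean is determined by the two marginal laws of the supremum and infimum of its running means.

### 3.2. Trimming

The following heuristic explains the next result. A single large error $y$ at time $j$ makes $\sup_{n\ge r}S_n/n$ close to $y/\max(j,r)$. For large $x$ one thus expects
$$
1-G_{r,F}(x)\approx rP\{e_1>rx\}+\sum_{n>r}P\{e_1>nx\}.
$$
This operation multiplies a term $x^{-s}$ in the tail of $F$ by
$$
Z_r(s)=r^{1-s}+\sum_{n>r}n^{-s},\qquad \Re s>1 .
$$
The function $Z_1=\zeta$ has no zeros in this half plane, because of the Euler product. For $r\ge2$ there are zeros, and we let $\sigma_r$ be the supremum of their real parts.

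**Theorem 3.2.** *If $r\ge2$, then $1<\sigma_r\le2$. For every $1\le\nu<\sigma_r$ there are symmetric distributions $F_1\ne F_2$, with finite moments of order $\nu$, such that*
$$
G_{r,F_1}(x)=G_{r,F_2}(x)\quad\text{for all }x .
$$
*Consequently $(V_{T,1},V_{T,2})$ and $D_T^+$ have the same null limits under $F_1$ and $F_2$.*

The same construction shows that Theorem 3.1 needs both ends of the sample. This contrasts with the one-sided theorem of Kwaśnicki (2020).

**Theorem 3.3.** *For every $1\le\nu<2$ there are distributions $F_1\ne F_2$, with mean zero and finite moments of order $\nu$, such that $G_{1,F_1}=G_{1,F_2}$.*

**Remark 3.2.** The distributions in Theorems 3.2 and 3.3 are compound Poisson with infinite variance, and they come from a topological argument. We do not know whether a finite variance restores uniqueness when $r\ge2$. The identification problem for the two-sided statistic $D_T$, to which (2.2) does not apply, is also left open.

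## Appendix A. Proofs of Theorems 2.1 and 3.1

### A.1. Proof of Theorem 2.1

By the strong law and time reversal, the sample means of the errors over all initial and final segments of length at least $T/2$ are uniformly $o_P(1)$. Uniformly in $t$, we may therefore replace $Q_T(t)$ by $S_t/t$ for $t\le T/2$, and by $-(S_T-S_t)/(T-t)$ for $t>T/2$. These two families involve disjoint sets of errors. Reversing time in the second gives (i).

For (ii), the identity $S_t/t-S_T/T=(1-t/T)Q_T(t)$ gives
$$
\max_{r\le t\le T-r}|S_t/t-S_r/r|\le2D_T.
$$
When $E|e_1|=\infty$, we have $\sup_t|S_t|/t=\infty$ almost surely. $\square$

### A.2. Proof of Theorem 3.1

Let $\mathcal F$ be the class of complex functions on $\mathbb R$ that vanish on $[-1,1]$, are bounded by one, and have Lipschitz constant at most one.

**Lemma A.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $m=E|e_1|$. There is an absolute constant $C$ such that, for $f\in\mathcal F$ and $x>8m$,*
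$$
\sum_{n\ge1}\Big|\frac1nEf\Big(\frac{S_n}{nx}\Big)-Ef\Big(\frac{e_1}{nx}\Big)\Big|\le C\frac{m^2}{x^2}.
$$

*Proof.* By scaling, take $x=1$ and $m<1/8$. Put
$$
a_n=P\{|e_1|>n/4\},\qquad b_n=P\Big\{\max_{k\le n}|S_k|>n/4\Big\}.
$$
Each of $\sum a_n$, $na_n$ and $b_n$ is at most $4m$. Errors truncated at $\pm n$ have mean at most $1/8$ in absolute value, so Kolmogorov's inequality gives
$$
b_n\le nP\{|e_1|>n\}+\frac{64}nE[e_1^2;|e_1|\le n].
$$
It follows that $\sum b_n/n\le129m$.

Let $K$ be the number of $i\le n$ with $|e_i|>n/4$. If $K=0$, the walk is still in $[-n/2,n/2]$ when it first leaves $[-n/4,n/4]$. As in Hoffmann-Jørgensen's inequality, the strong Markov property gives $P\{K=0,|S_n|>n\}\le b_n^2$. Hence
$$
|E(1-K)f(S_n/n)|\le b_n^2+EK(K-1)\le b_n^2+n^2a_n^2 .
$$
Furthermore, $n^{-1}EKf(S_n/n)=E[f(S_n/n);|e_1|>n/4]$. This differs from $Ef(e_1/n)$ by at most $a_nE|S_{n-1}|/n\le ma_n$. The sum in the lemma is thus at most $\sum(b_n^2/n+na_n^2+ma_n)\le Cm^2$. $\square$

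By (2.2), the hypothesis of Theorem 3.1 says that the measure
$$
\rho_F=\sum_{n\ge1}\frac1nP\{S_n/n\in\cdot\}\quad\text{on }\mathbb R\setminus\{0\}
$$
is the same for $F_1$ and $F_2$. Let $\varphi_1,\varphi_2$ be their characteristic functions, and set $\kappa=9/5$.

**Lemma A.2.** *Under the conditions of Theorem 3.1, $|\varphi_1(\lambda)-\varphi_2(\lambda)|\le C|\lambda|^\kappa$ for some $C$ and all $\lambda$.*

*Proof.* For $f\in\mathcal F$ and $x>0$ let
$$
u(x)=\int f(y/x)\,(F_1-F_2)(dy),\qquad v(x)=\sum_{n\ge1}u(nx).
$$
The series converges absolutely because the first moments are finite. Since $\rho_{F_1}=\rho_{F_2}$, Lemma A.1 gives $|v(x)|\le Cx^{-2}$ for $x\ge x_0$, where $C$ and $x_0$ do not depend on $f$.

Let $P_k$ be the product of the primes up to $k$, and let $\mu$ be the Möbius function. The sieve of Eratosthenes gives
$$
\sum_{d\mid P_k}\mu(d)v(dx)=\sum_{n:\,\gcd(n,P_k)=1}u(nx)\longrightarrow u(x),\qquad k\to\infty .
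$$
Hence $|u(x)|\le C\zeta(2)x^{-2}$ for $x\ge x_0$. As $|u|\le2$, we obtain
$$
|u(x)|\le Cx^{-\kappa}\quad\text{for all }x>0,\ f\in\mathcal F. \tag{A.1}
$$

Choose a Lipschitz function $\chi\ge0$, supported in $1\le|y|\le4$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}y)=1$ for $y\ne0$. For $g(y)=e^{iy}-1-iy$ write
$$
g(y)=\sum_{j<0}g(y)\chi(2^{-j}y)+(e^{iy}-1)\sum_{j\ge0}\chi(2^{-j}y)-\sum_{j\ge0}iy\chi(2^{-j}y).
$$
The middle term is a constant multiple of a member of $\mathcal F$. The terms of the first and last sums have the forms $C4^jf_j(2^{-j}y)$ and $C2^jf_j(2^{-j}y)$, respectively, with $f_j\in\mathcal F$. The absolute values of all terms add up to at most $C|y|$. For $\lambda>0$, termwise integration and (A.1) give
$$
|\varphi_1(\lambda)-\varphi_2(\lambda)|=\Big|\int g(\lambda y)(F_1-F_2)(dy)\Big|
\le C\lambda^\kappa\Big(\sum_{j<0}2^{j(2-\kappa)}+1+\sum_{j\ge0}2^{j(1-\kappa)}\Big).
$$
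Negative $\lambda$ follow by conjugation. $\square$

*Proof of Theorem 3.1.* Let $c$ be the smallest constant that works in Lemma A.2, and define
$$
\Psi(\lambda)=\sum_{n\ge1}\frac1n\big(\varphi_1(\lambda/n)^n-\varphi_2(\lambda/n)^n\big).
$$
The $n$th term is bounded by $cn^{-\kappa}|\lambda|^\kappa$, so $\Psi$ is continuous and $|\Psi(\lambda)|\le C|\lambda|^\kappa$. If $g(y)=\int e^{i\lambda y}\hat g(\lambda)\,d\lambda$ is smooth with compact support in $\mathbb R\setminus\{0\}$, then
$$
\int\hat g\,\Psi\,d\lambda=\int g\,d\rho_{F_1}-\int g\,d\rho_{F_2}=0 .
$$
Thus the Fourier transform of the tempered distribution $\Psi$ is supported at the origin, and $\Psi$ is a polynomial. A polynomial bounded everywhere by $C|\lambda|^{9/5}$ vanishes identically.

Isolating the term $n=1$ in $\Psi=0$ now gives $c\le c\sum_{n\ge2}n^{-\kappa}$. By convexity,
$$
\sum_{n\ge2}n^{-9/5}\le\int_{3/2}^\infty x^{-9/5}dx=\tfrac54\big(\tfrac23\big)^{4/5}<1 .
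$$
Hence $c=0$. The last assertion of the theorem holds because, for symmetric $F$, the limit distribution function of $D_T^+$ is $G_{1,F}^2$. $\square$

## Appendix B. Proofs of Theorems 3.2 and 3.3

We add oscillations, with exponents at zeros of $Z_r$, to the tail of a fixed distribution. Their effect on $G_{r,F}$ has a finite second moment, although the oscillations themselves do not (Lemma B.4). Such an effect can be cancelled by a perturbation with a finite second moment, up to finitely many conditions (Lemma B.5). There are infinitely many zeros, so these conditions can also be met.

### B.1. The zeros of $Z_r$

The next proof uses Bohr's method, as in Davenport and Heilbronn (1936).

**Lemma B.1.** *If $r\ge2$, then $Z_r$ has zeros with $\Re s>1$, and all of them satisfy $\Re s<2$. For each $1<\beta<\sigma_r$, infinitely many satisfy $\Re s>\beta$ and $\Im s>0$.*

*Proof.* For $\sigma\ge2$ we have $\sum_{n>r}n^{-\sigma}<r^{1-\sigma}$, which excludes zeros with $\Re s\ge2$.

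Let $\chi$ be the completely multiplicative function with $\chi(p)=1$ for primes $p\le r$ and $\chi(p)=-1$ for primes $p>r$. Put
$$
Z^*(s)=r^{1-s}+\sum_{n>r}\frac{\chi(n)}{n^s}
=\prod_p\Big(1-\frac{\chi(p)}{p^s}\Big)^{-1}+r^{1-s}-\sum_{n\le r}n^{-s}.
$$
As $s\downarrow1$ the product tends to zero, so $Z^*(s)\to1-\sum_{n\le r}1/n<0$. Since $Z^*(2)>0$, the function $Z^*$ has a zero in $(1,2)$.

The logarithms of the primes are rationally independent. By Kronecker's theorem there are $\tau_k\to\infty$ with $n^{-i\tau_k}\to\chi(n)$ for every $n$. Then $Z_r(s+i\tau_k)\to Z^*(s)$ locally uniformly in $\Re s>1$, and Hurwitz's theorem gives zeros of $Z_r$. The same argument with $\chi\equiv1$, applied at a zero of $Z_r$ with real part above $\beta$, proves the last claim. $\square$

### B.2. A family of error distributions

Fix $1<\alpha<\beta<\sigma_r$ and distinct zeros $s_1,\dots,s_N$ as in Lemma B.1. The integer $N$ is chosen later. Constants $C$ may depend on these quantities and on $r$.

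For a signed or complex measure $\mu$ on $\mathbb R$ write
$$
|\mu|_k=\int|h|^k\,|\mu|(dh),\qquad \|\mu\|_n=|\mu|_0+n^{-2}|\mu|_2,\qquad \exp^*\mu=\sum_{k\ge0}\frac{\mu^{*k}}{k!}.
$$
Then $\|\mu*\mu'\|_n\le2\|\mu\|_n\|\mu'\|_n$. We identify a density with its measure.

Let $\mathcal M$ be the Banach space of real signed measures on $(0,\infty)$ with norm $\|\theta\|=\int(1+y^2)|\theta|(dy)$. Put
$$
\Delta_y=\delta_y+\delta_{-y}-2\delta_0,\qquad\tilde\theta=\int\Delta_y\,\theta(dy).
$$
Let $\gamma_v$ be the centered normal law with variance $v\ge0$. For $1<\Re s<2$ define
$$
\Gamma_s=\int_1^\infty(\gamma_v-\delta_0)\,v^{-1-s/2}dv,\qquad
\ell_s(h)=\int_0^\infty\gamma_v(h)\,v^{-1-s/2}dv=c(s)|h|^{-1-s},
$$
where $c(s)=2^{s/2}\pi^{-1/2}\Gamma((1+s)/2)\ne0$. Note that
$$
|\Gamma_s-\ell_s|_2\le\int_0^1v^{-\Re s/2}dv<\infty. \tag{B.1}
$$

Let $\mathcal P$ be the convex set of $z=(a,\theta)\in\mathbb R^N\times\mathcal M$ with $\sum|a_j|\le1/2$, $\theta\ge0$ and $\|\theta\|\le1$. For $z\in\mathcal P$ set
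$$
F_z=\exp^*\Big(\Gamma_\alpha+\sum_ja_j\Re\Gamma_{s_j}+\tilde\theta\Big),\qquad
\ell^a=\ell_\alpha+\sum_ja_j\Re\ell_{s_j}.
$$
This is a symmetric compound Poisson law with finite moments of all orders below $\alpha$. For $u\geq 0$,
$$
F_z^{*u}=(E\gamma_{Y_u})*\exp^*(u\tilde\theta), \tag{B.2}
$$
where $Y_u$ is a compound Poisson process whose Lévy density on $[1,\infty)$ lies between $\frac12v^{-1-\alpha/2}$ and $\frac32v^{-1-\alpha/2}$. Its Laplace exponent satisfies $C^{-1}\min(1,\lambda)^{\alpha/2}\le\psi(\lambda)\le C\lambda^{\alpha/2}$. Integrating $e^{-n\psi}$ against $\lambda^{c-1}e^{-\lambda}$, and $1-e^{-n\psi}$ against $\lambda^{-1-c}$, gives, uniformly in $z$,
$$
E(1+Y_n)^{-c}\le C_cn^{-2c/\alpha}\ \ (c>0),\qquad EY_n^c\le C_cn^{2c/\alpha}\ \ (0<c<\alpha/2). \tag{B.3}
$$

A map $\Phi$ on $\mathcal P$ is *strictly differentiable at 0* if, for some bounded linear map $\Phi'$ on $\mathbb R^N\times\mathcal M$,
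$$
\Phi(z)-\Phi(z')=\Phi'(z-z')+o(\|z-z'\|)\quad\text{as }z,z'\to0\text{ in }\mathcal P.
$$
This property is preserved by composition with a continuously differentiable map. Define
$$
\eta_n(z)=n^{-1}F_z^{*n}-\ell^a1_{\{|h|>n\}}.
$$

**Lemma B.2.** *The map $z\mapsto(\eta_n(z)-\eta_n(0))_{n\ge1}$ takes values in the space of sequences with finite norm $\sum_n\|\cdot\|_n$, and is strictly differentiable at 0. Moreover,*
$$
\sum_nn^{-2}|\eta_n(0)|_2<\infty,\qquad\|\tilde\theta*F_0^{*n}\|_n\le Cn^{-2/\alpha}\|\theta\|\quad(\theta\in\mathcal M). \tag{B.4}
$$

*Proof.* Call $\mu$ a difference of size $w$ if $\mu=\Delta_{\sqrt w}$ or $\mu=\gamma_w-\delta_0$. For such $\mu$ and $v\ge0$,
$$
|\mu*\gamma_v|_0\le C\min(1,w/v),\qquad|\mu*\gamma_v|_2\le Cw. \tag{B.5}
$$
For $\Delta_y$, this follows from Taylor's formula when $y^2\le v$, and from the triangle inequality otherwise. The other case follows from $\gamma_w-\delta_0=\frac12\int\Delta_y\,\gamma_w(dy)$.

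If $\mu'$ is a difference of size $w'$, writing $\gamma_v=\gamma_{v/2}*\gamma_{v/2}$ gives
$$
|\mu*\mu'*\gamma_v|_2\le C\min(w+w',\,ww'/v). \tag{B.6}
$$
When $\mu'=\gamma_{w'}-\delta_0$, we may replace $w+w'$ by $w$, since the measure is then $\mu*\gamma_{v+w'}-\mu*\gamma_v$.

Let each of $\tau,\tau'$ be either some $\Re\Gamma_{s_j}$ or some $\tilde\theta$ with $\|\theta\|\le1$. Integrating (B.5) and (B.6) over the sizes gives
$$
|\tau*\gamma_v|_0\le C(1+v)^{-\beta/2},\quad
|\tau*\tau'*\gamma_v|_0\le C(1+v)^{-\beta},\quad
|\tau*\tau'*\gamma_v|_2\le C(1+v)^{1-\beta}.
$$
In the last bound, two factors $\tilde\theta$ give order $(1+v)^{-1}$, and one such factor gives order $(1+v)^{-\beta/2}$. The remaining case is
$$
\int_1^\infty\!\!\int_1^\infty\min(w,w',ww'/v)\,(ww')^{-1-\beta/2}dw\,dw'\le C(1+v)^{1-\beta},
$$
which holds by scaling because $1<\beta<2$.

The second derivatives of $\eta_n$ are $n\,\tau*\tau'*F_z^{*n}$. Since $\|\exp^*(n\tilde\theta)\|_n\le3$ on $\mathcal P$, (B.2) and (B.3) show that
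$$
\|n\,\tau*\tau'*F_z^{*n}\|_n\le C\big(n^{1-2\beta/\alpha}+n^{-1-2(\beta-1)/\alpha}\big).
$$
This bound is summable and uniform on $\mathcal P$.

It remains to bound the first derivatives at 0. In the direction $\theta$ the derivative is $\tilde\theta*F_0^{*n}$, and (B.3) and (B.5) give the second part of (B.4). In the direction $a_j$ it is the real part of $\Gamma_{s_j}*F_0^{*n}-\ell_{s_j}1_{\{|h|>n\}}$, whose total variation is at most $Cn^{-\beta/\alpha}$.

For $s\in\{\alpha,s_1,\dots,s_N\}$ and $0\le u\le n$, the sharper form of (B.6) gives
$$
|\Gamma_s*(F_0^{*u}-\delta_0)|_2\le CE\int_1^\infty\min(w,Y_u)\,w^{-1-\alpha/2}dw\le CEY_n^{1-\alpha/2}\le Cn^{2-\alpha}.
$$
Together with (B.1), this yields
$$
|\Gamma_s*F_0^{*u}-\ell_s1_{\{|h|>n\}}|_2\le Cn^{2-\alpha}. \tag{B.7}
$$
So the first derivatives have summable norms. Taylor's formula with integral remainder holds in total variation, and applying the weighted bounds under the integral proves the first claim.

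Finally, $F_0^{*n}=\delta_0+\int_0^n\Gamma_\alpha*F_0^{*u}du$. Hence (B.7) gives $|\eta_n(0)|_2\le Cn^{2-\alpha}$. $\square$

### B.3. Dependence of the limit on the error distribution

In the rest of this appendix, $P$, $E$, $S_n$, $W_x$ and $\Pi_x$ refer to $F_0$, and $G=G_{1,F_0}$. By (B.2) and (B.3),
$$
F_0^{*n}=q^n\delta_0+f_n,\qquad q=e^{-2/\alpha}<1/2,
$$
where the density $f_n$ is continuous, even, decreasing on $(0,\infty)$ and bounded by $Cn^{-1/\alpha}$. In particular, $G$ is positive and continuous on $(0,\infty)$.

Define $\Pi_x$ by (2.1) also for $x=0$. Let $U_x=\exp^*\Pi_x$, and write $U_x(w)=U_x((-\infty,w])$. For $x>0$, the law of $W_x$ is $G(x)U_x$.

**Lemma B.3.** *Let $L\ge0$, and let $\phi\le L$ be a nondecreasing function on $(0,x^*]$ with Lipschitz constant $m$. Then $u(x)=U_x(\phi(x))$ is right continuous. Its supremum and total variation are at most $C(1+L)$, where $C$ does not depend on $m$ or $x^*$. Moreover,*
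$$
\big|d\big(u(x)-1\{\phi(x)\ge0\}\big)\big|\le Cm(1+L)\,dx-d_xU_x(L).
$$

*Proof.* The density $\sum_nn^{-1}f_n(nx+w)$ of $\Pi_x$ is bounded, and is continuous and decreasing in $x$. Hence the measures $U_x$ decrease continuously in $x$.

The Spitzer–Baxter identity states that the first strict ascending ladder height $H$ satisfies $1-Ee^{-\lambda H}=\exp(-\int e^{-\lambda w}\Pi_0(dw))$ for $\lambda>0$ (Feller, 1971, Section XVIII.3). Thus $U_0$ is the renewal measure of $H$, and $U_0(L)\le C(1+L)$. The exponential series then shows that $U_0-\delta_0$ has a density bounded by $C(1+L)$ on $[0,L]$.

For $x<x'$,
$$
u(x')-u(x)=U_{x'}\big((\phi(x),\phi(x')]\big)-(U_x-U_{x'})\big((-\infty,\phi(x)]\big).
$$
The two terms are nonnegative. They are bounded by $U_0((\phi(x),\phi(x')])$ and $U_x(L)-U_{x'}(L)$, respectively. The atom of $U_{x'}$ at zero contributes exactly the increment of $1\{\phi\ge0\}$. All the claims follow. $\square$

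If $x^*\ge1$ and $H$ is right continuous of bounded variation on $[x^*,\infty)$ with $H(\infty)=0$, the product rule gives
$$
\int_{x>x^*}x^2\,|d(H/G)-dH|\le2\Big(\frac1{G(x^*)}-1\Big)\int_{x>x^*}x^2\,|dH|. \tag{B.8}
$$

Define the Stieltjes measure
$$
\mathcal T(z)=d\big[(G_{r,F_z}-G_{r,F_0})/G\big]\quad\text{on }(0,\infty).
$$
The function in brackets vanishes at infinity. Therefore $\mathcal T(z)=\mathcal T(z')$ implies $G_{r,F_z}=G_{r,F_{z'}}$.

**Lemma B.4.** *$\mathcal T$ maps $\mathcal P$ into $\mathcal M$ and is strictly differentiable at 0.*

*Proof.* For $\xi=(n,g)\in\mathbb N\times(0,\infty)$ put $\bar\xi=g/n$ and $w_x(\xi)=(g-nx)^+$. Let $\Lambda_z(\{n\}\times dg)=n^{-1}F_z^{*n}(dg)$, and let $\Lambda_z^1$ be its restriction to $\{\bar\xi>1\}$. By (2.1), the supremum in (2.2) has, under $F_z$, the law
$$
\exp^*\int(\delta_{w_x(\xi)}-\delta_0)\,\Lambda_z(d\xi). \tag{B.9}
$$

For $s\in\{\alpha,s_1,\dots,s_N\}$ we have $\int_n^\infty(g/n)|\ell_s(g)|dg\le Cn^{-\alpha}$. Lemma B.2 therefore shows that the following are strictly differentiable at 0:

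- $F_z^{*r}$, in the norm $|\cdot|_0+|\cdot|_1$;
- $\omega=\Lambda_z-\Lambda_0$, in total variation;
- $\Lambda_z^1$, in the norm $\int\bar\xi\,|\cdot|(d\xi)$.

*The range $0<x\le1$.* Expanding (B.9) about $\Lambda_0$ gives
$$
\frac{G_{r,F_z}(x)}{G(x)}=e^{-\int d\omega}\sum_{k\ge0}\frac1{k!}\iint U_x\Big(rx-h-\sum_{i=1}^kw_x(\xi_i)\Big)F_z^{*r}(dh)\,\omega^{\otimes k}(d\xi).
$$
By Lemma B.3, the supremum and variation of each integrand on $(0,1]$ are at most $C(1+|h|)$, uniformly in $k$ and $\xi$. The right side is thus an everywhere convergent power series in $(F_z^{*r},\omega)$, with values in the functions of bounded variation. This proves the lemma on $(0,1]$.

*The range $x>1$.* Expanding (B.9) about zero gives
$$
G_{r,F_z}(x)=\sum_{k\ge0}\frac1{k!}\iint I_k(x;h,\xi)\,F_z^{*r}(dh)\,(\Lambda^1_z)^{\otimes k}(d\xi), \tag{B.10}
$$
where
$$
I_k(x;h,\xi)=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}\,1\Big\{h+\sum_{i\in J}w_x(\xi_i)\le rx\Big\}.
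$$
Each indicator is nondecreasing in $x$, and for $k\ge1$ we have $I_k=0$ when $x\ge\min_i\bar\xi_i$. Hence
$$
\int_{x>1}x^2|dI_1|\le2\bar\xi_1^{\,2},\qquad\int_{x>1}x^2|dI_k|\le2^k\bar\xi_1\bar\xi_2\quad(k\ge2). \tag{B.11}
$$
The differentials of the terms with $k\ge2$ therefore form an everywhere convergent power series in $(F_z^{*r},\Lambda_z^1)$ with values in $\mathcal M$.

The term $k=0$ contributes $r^2\ell^a(rx)\,dx$ and a bounded linear function of $\eta_r(z)$.

For $k=1$ and $\xi=(n,g)$,
$$
dI_1=1\{h/r<g/n\}\big(\delta_{(h+g)/(n+r)}-\delta_{h/r}\big). \tag{B.12}
$$
On $g>n$ we have $n^{-1}F_z^{*n}=\eta_n(z)+\ell^a$. By (B.4) and (B.11), the parts $\eta_n(z)$ contribute a bounded bilinear function of $F_z^{*r}$ and $(\eta_n(z))_n$, the latter with the seminorm $\sum n^{-2}|\cdot|_2$.

For the parts $\ell^a$, take $s\in\{\alpha,s_1,\dots,s_N\}$ and define the measure
$$
K_{n,h}=\int_n^\infty dI_1\;\ell_s(g)\,dg-(n+r)\ell_s((n+r)x)\,dx\quad\text{on }x>1.
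$$
We claim that
$$
\int_{x>1}x^2\,|K_{n,h}|(dx)\le C(1+|h|)n^{-\alpha}. \tag{B.13}
$$
The atom at $h/r$ is present only when $h>r$, and it contributes at most $Ch^{2-\alpha}n^{-\alpha}$. For the rest, use the variable $u=(n+r)x$ and put $u_0=2(n+r)(1+|h|)$.

On $u>u_0$, the density of $K_{n,h}$ in this variable is $\ell_s(u-h)-\ell_s(u)=O(|h|u^{-2-\alpha})$. This contributes at most $C|h|n^{-2}$.

On $u\le u_0$, bound the two parts separately, noting that $x\le g/n$ and $g\le2u_0$ in the first. Each contributes at most $Cn^{-2}u_0^{2-\alpha}$. This proves (B.13).

It follows that $\sum_n\int K_{n,h}\,F_z^{*r}(dh)$ is a bounded linear function of $F_z^{*r}$. The only terms not yet accounted for have total density
$$
r^2\ell^a(rx)+\sum_{n>r}n\,\ell^a(nx)=Z_r(\alpha)\ell_\alpha(x)+\sum_ja_j\Re\big[Z_r(s_j)\ell_{s_j}(x)\big]=Z_r(\alpha)\ell_\alpha(x).
$$
This does not depend on $z$, so it cancels in $G_{r,F_z}-G_{r,F_0}$. Applying (B.8) with $x^*=1$ completes the proof. $\square$

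We record a consequence of these bounds. Take $z=0$ and replace $F_z^{*r}$ by $\delta_h$ in (B.10). The measure
$$
\epsilon_h=d_xP\{h+W_x\le rx\}-\delta_{h/r}-\sum_{n>r}n\,\ell_\alpha(nx)\,dx
$$
satisfies, for every $L$,
$$
\int_{x>1}x^2|\epsilon_h|(dx)\le C(1+|h|),\qquad\lim_{x^*\to\infty}\sup_{|h|\le L}\int_{x>x^*}x^2|\epsilon_h|(dx)=0. \tag{B.14}
$$
For the limit, only points with all $\bar\xi_i>x^*$ contribute to (B.11). Also, once $x^*\ge2(1+|h|)$, the contribution of $K_{n,h}$ is at most $C|h|n^{-2}(x^*)^{1-\alpha}$.

### B.4. The derivative is a Fredholm operator

Write the derivative of $\mathcal T$ at 0 as $(a,\theta)\mapsto A'a+A\theta$. The operator $A$ depends only on $r$ and $\alpha$, and not on $N$.

All operators on $\mathcal M$ in this subsection satisfy $K\theta=\int K\delta_y\,\theta(dy)$, so that $\|K\|=\sup_y\|K\delta_y\|/(1+y^2)$. The space $\mathcal M$ is an abstract $L$-space. We use three standard facts about such spaces (Aliprantis and Burkinshaw, 2006, Chapters 4 and 5):

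- order intervals are weakly compact;
- the weakly compact operators form a norm closed ideal;
- a product of two weakly compact operators is compact (the Dunford–Pettis theorem).

Call a family of measures indexed by $y>0$ *locally dominated* if, for each $L$, the members with $y\le L$ are bounded in absolute value by one element of $\mathcal M$. The first two facts give the following criterion.

**(W)** If $K\delta_y$ is locally dominated and $\|K\delta_y\|=o(y^2)$ as $y\to\infty$, then $K$ is weakly compact.

**Lemma B.5.** *The operator $A$ has a finite dimensional kernel and a closed range of finite codimension.*

*Proof.* Write $K\sim K'$ if $K-K'$ is weakly compact. Let $J_m$ be the invertible operator with $J_m\delta_y=\delta_{y/m}$.

*Step 1: convolution by $F_0$.* Let $R\theta$ be the restriction of $\tilde\theta*F_0$ to $(0,\infty)$. A symmetric measure of total mass zero is determined by this restriction, so $R^m$ corresponds to convolution by $F_0^{*m}$. By (B.5), convolution by $\Gamma_\alpha$ defines a bounded operator on $\mathcal M$ in the same way. Its exponential is $R$, so $R$ is invertible.

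For each $m\ge1$ and $0<c\le1$,
$$
R^m\delta_y-q^m\delta_y\ \text{ is locally dominated}, \tag{B.15}
$$
$$
\big\|R^m\delta_y-P\{y+S_m\in\cdot\,,\ |S_m|<cy\}\big\|=o(y^2),\qquad y\to\infty. \tag{B.16}
$$
To prove these, condition on $Y_m=v\in\{0\}\cup[1,\infty)$. For $v\ge1$ and $y\le L$, the density of $\Delta_y*\gamma_v$ at $g$ is bounded by $L^2\sup_{|u|\le L}|\gamma_v''(g+u)|$. The integral of this bound against $1+g^2$ is bounded in $v$, which gives (B.15). The conditional version of the norm in (B.16) is $O(1)$ for fixed $v$, and is at most $C(1+y^2)$ for all $v$ by (B.5). Dominated convergence gives (B.16).

*Step 2: a formula for $A$.* In the direction $\theta$, the derivatives of $F_z^{*r}$ and $n^{-1}F_z^{*n}$ are $r\tilde\theta*F_0^{*r}$ and $\tilde\theta*F_0^{*n}$. Differentiating (2.2) and (B.9) gives
$$
A=rB_0R^r+\sum_{n\ge1}B_nR^n,\qquad B_n\delta_y=d(H_{n,y}/G), \tag{B.17}
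$$
where
$$
H_{0,y}(x)=\int P\{h+W_x\le rx\}\,\Delta_y(dh),
$$
$$
H_{n,y}(x)=P\{S_r+W_x+(y-nx)^+\le rx\}-P\{S_r+W_x\le rx\},\qquad n\ge1 .
$$
By the bounds in the proof of Lemma B.4, $\|B_nR^n\theta\|\le C\|\tilde\theta*F_0^{*n}\|_n$. So (B.4) shows that the series converges in operator norm.

*Step 3: $B_0\sim J_r$, and $B_n\sim J_{n+r}R^r$ for each $n\ge1$.* Let $K$ be one of these differences. We show that $1_{(0,x^*]}K$ satisfies (W) for every $x^*$, and that $\|1_{(x^*,\infty)}K\|\to0$ as $x^*\to\infty$.

On $(0,x^*]$ we apply Lemma B.3 to
$$
\frac{H_{0,y}}G=\int U_x(rx-h)\Delta_y(dh),\qquad
\frac{H_{n,y}}G=E\big[U_x(rx-S_r-(y-nx)^+)-U_x(rx-S_r)\big].
$$
Take $L=rx^*+|h|$ in the first expression and $L=rx^*+|S_r|$ in the second, recalling that $E|S_r|<\infty$. The variations are $O(1+y)$. Replacing each $U_x(\phi)$ by $1\{\phi\ge0\}$ changes the differentials by locally dominated families.

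After this replacement the differential is $\delta_{y/r}$ for $n=0$. For $n\ge1$, (B.12) shows that it is $q^r\delta_{y/(n+r)}$ plus a measure with density bounded by $(n+2r)\sup f_r$. In view of (B.15), $1_{(0,x^*]}K$ satisfies (W).

On $(x^*,\infty)$, (B.8) allows us to replace $d(H_{n,y}/G)$ by $dH_{n,y}$. It then suffices to check two things about the difference between $dH_{n,y}$ and the comparison measure $J_r\delta_y$ or $J_{n+r}R^r\delta_y$:

(a) its second absolute moment on $(1,\infty)$ is $o(y^2)$ as $y\to\infty$, and is bounded for bounded $y$;

(b) its second absolute moment on $(x^*,\infty)$ tends to zero as $x^*\to\infty$, uniformly for bounded $y$.

For $n=0$ both follow from (B.14), since $\Delta_y$ has total mass zero. For $n\ge1$, the function $H_{n,y}$ vanishes on $x\ge y/n$, so (B.15) gives (b).

To prove (a), expand $H_{n,y}$ as in (B.10), with $\xi_1=(n,y)$ fixed and with coefficients $1/(k-1)!$ for $k\ge1$. By (B.11), the terms with $k\ge2$ contribute $O(y)$. The term $k=1$ is
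$$
E\Big[1\{S_r<ry/n\}\big(\delta_{(y+S_r)/(n+r)}-\delta_{S_r/r}\big)\Big].
$$
Its second atom contributes at most $CyE|S_r|$. For the first atom, take $c=\min(1,r/n)$. Restricting to $|S_r|<cy$ changes the contribution by at most $(y/n)^2P\{|S_r|\ge cy\}=o(y^2)$. Now (B.16) gives (a).

*Step 4: the leading term dominates.* By (B.4), $\|J_{n+r}R^n\|\le Cn^{-2/\alpha}$. Hence (B.17) and Step 3 give
$$
A\sim(rI+Q)J_rR^r,\qquad Q=\sum_{n\ge1}J_{n+r}R^nJ_r^{-1}.
$$
Apply (B.16), let $c\downarrow0$, and use dominated convergence in $n$. This gives
$$
\limsup_{y\to\infty}\frac{\|Q\delta_y\|}{1+y^2}\le\sum_{n\ge1}\frac{r^2}{(n+r)^2}<r .
$$
Choose $L$ so that the supremum of this ratio over $y>L$ is less than $r$. Define $Q'\delta_y=Q\delta_y$ for $y>L$, and
$$
Q'\delta_y=\sum_{n\ge1}q^n\delta_{ry/(n+r)}\quad\text{for }y\le L .
$$
By (B.15) and (W), $Q-Q'$ is a norm convergent sum of weakly compact operators. Since $q/(1-q)<1$, we also have $\|Q'\|<r$.

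Thus $A$ differs from the invertible operator $(rI+Q')J_rR^r$ by a weakly compact one. Up to an invertible factor, $A=I+K$ with $K$ weakly compact. The operators $I+K$ and $I-K$ commute, and their product is $I-K^2$ with $K^2$ compact. Hence $A$ is a Fredholm operator. $\square$

### B.5. Proof of Theorem 3.2

Choose $\nu<\alpha<\beta<\sigma_r$, and let $N$ exceed the codimension of the range of $A$ by one. By Lemma B.5 there are a bounded projection $P_A$ onto this range and a bounded right inverse $A^\dagger$ of $A$ defined on it.

For small $(a,\theta)\in\mathbb R^N\times\mathcal M$, with Jordan decomposition $\theta=\theta^+-\theta^-$, put
$$
\Phi(a,\theta)=\mathcal T(a,\theta^+)-\mathcal T(-a,\theta^-).
$$
The map $\Phi$ is odd, and the maps $\theta\mapsto\theta^\pm$ have Lipschitz constant one. By Lemma B.4,
$$
\Phi(a,\theta)=2A'a+A\theta+\mathcal E(a,\theta),
$$
where $\mathcal E$ is odd and its Lipschitz constant on a ball about 0 tends to zero with the radius.

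Fix a sufficiently small closed ball about 0 in $\mathcal M$. For all sufficiently small $a$, the map
$$
\theta\longmapsto-A^\dagger P_A\big(2A'a+\mathcal E(a,\theta)\big)
$$
is a contraction of this ball. Its fixed point $\theta(a)$ is continuous in $a$, is odd by uniqueness, and satisfies $P_A\Phi(a,\theta(a))=0$.

Thus $a\mapsto\Phi(a,\theta(a))$ is a continuous odd map from a small sphere in $\mathbb R^N$ into the kernel of $P_A$, which has dimension $N-1$. By the Borsuk–Ulam theorem, such a map has a zero. For this $a\ne0$ and $\theta=\theta(a)$, set
$$
F_1=F_{(a,\theta^+)},\qquad F_2=F_{(-a,\theta^-)} .
$$
Both laws are symmetric with finite moments of order $\nu$, and $G_{r,F_1}=G_{r,F_2}$.

Suppose that $F_1=F_2$. Their Lévy measures then agree, so $2\sum_ja_j\Re\Gamma_{s_j}=-\tilde\theta$ away from the origin. By (B.1),
$$
\int_1^\infty h^2\Big|\sum_ja_j\Re\ell_{s_j}(h)\Big|\,dh<\infty .
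$$
The function $u\mapsto\int_1^\infty h^u\sum_ja_j\Re\ell_{s_j}(h)\,dh$ is therefore analytic in $\Re u<2$. For $\Re u<1$ it equals
$$
\frac12\sum_ja_j\Big(\frac{c(s_j)}{s_j-u}+\frac{\overline{c(s_j)}}{\bar s_j-u}\Big).
$$
The points $s_j,\bar s_j$ are distinct and have real parts below 2, and $a\ne0$. So this expression has a pole in $\Re u<2$, a contradiction. Hence $F_1\ne F_2$. $\square$

### B.6. Proof of Theorem 3.3

Take $r=1$ and $\nu<\alpha<\beta<2$. Let $\Xi_j=\delta_{2j}+2\delta_{-j}-3\delta_0$. Restrict $\mathcal P$ to $a_j\ge0$, and replace the family of Section B.2 by
$$
F_z=\exp^*\Big(\Gamma_\alpha+\sum_{j=1}^Na_j\Xi_j+\tilde\theta\Big),\qquad\ell^a=\ell_\alpha .
$$
These laws have mean zero, and $F_0$ is unchanged.

Each $\Xi_j$ has mass zero and mean zero, so it satisfies (B.5) with $w=j^2$ by the same Taylor expansion. Also, $\exp^*(n\sum a_j\Xi_j+n\tilde\theta)$ is a centered law with variance $O(n)$. Lemma B.2 therefore holds, with $\Xi_j$ treated exactly as $\tilde\theta$.

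The proofs of Lemmas B.3–B.5 use symmetry only for $F_0$ and $\tilde\theta$. They use $r\ge2$ only to cancel the terms $a_j\Re\ell_{s_j}$, which are now absent. So these lemmas also hold.

Apply the argument of Section B.5 to the odd map
$$
\Phi(a,\theta)=\mathcal T(a^+,\theta^+)-\mathcal T(a^-,\theta^-),
$$
whose linear part is $A'a+A\theta$. It yields $a\ne0$ and $\theta$ such that $F_1=F_{(a^+,\theta^+)}$ and $F_2=F_{(a^-,\theta^-)}$ satisfy $G_{1,F_1}=G_{1,F_2}$.

Away from the origin, their Lévy measures differ by $\sum a_j\Xi_j+\tilde\theta$. If $j$ is the largest index with $a_j\ne0$, the first sum has an atom at $2j$ and none at $-2j$. It cannot be cancelled by the symmetric measure $\tilde\theta$, and so $F_1\ne F_2$. $\square$
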